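# Finite-Sampling Inaccuracy for Gaussian Work: A Stieltjes Representation and the Limits of Padé Resummation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential average of $n$ work values overestimates the free energy difference $\Delta F$ on average. Zuckerman and Woolf expanded this error in powers of $1/n$ and proposed studying the Padé approximants of the series. We determine what those approximants achieve for independent Gaussian work values of any width $\sigma_w=s\,k_BT$. We prove that (i) the error, as a function of $n$, is exactly the Stieltjes transform of a completely monotone density; (ii) every polynomial extrapolation in $1/n$ of exact block averages is an upper bound on $\Delta F$, and the $[M/M]$ and $[M+1/M]$ Padé approximants bracket the error at every $n$; (iii) neither Padé sequence converges to the true error, at any $n$; and (iv) as $s\to\infty$, the infinite-order bracket is asymptotically the one given by the first two coefficients, and is relatively narrow only for $n\gg e^{2s^2}$. The main tool is a conformal mapping property of the lognormal Laplace transform. It also yields a formula that gives the error within a factor of 1.79 for all $n$ and $s$.

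## I. Introduction

Free energy differences are routinely obtained from exponential averages of work values, in simulations and in single-molecule experiments [1]. The expected value $\Delta F_n$ of an estimate from $n$ values exceeds the true $\Delta F$ [1,2], and the excess can be many times $k_BT$. One remedy is to compute $\Delta F_n$ for several block sizes and extrapolate to $1/n=0$ [3].

Zuckerman and Woolf [4,5] proved that $\Delta F_n$ decreases with $n$ and derived its expansion in powers of $1/n$. For Gaussian work they found that the first two coefficients grow exponentially with the variance, so that the truncated series has a very narrow range of use. They suggested Padé approximants as a way to widen it. This raises a question which, to our knowledge, has not been taken up: *what does the complete series say about the error at a given finite $n$?*

The Gaussian case is the standard test of free energy estimators, and much is known about it. Gore, Ritort and Bustamante gave approximate bias formulas for small and large $n$ [6]. The block average is the quenched free energy of Derrida's random energy model with $n$ levels [7]. The phases and fluctuations of that model are understood when $\log n$ and the variance tend to infinity together [7,8], and Palassini and Ritort used this limit and its corrections to describe the bias [9]; see also [10]. Chatterjee and Diaconis determined the sample size that importance sampling requires [11]. Much less is known about the exact dependence on $n$ at fixed width. The closest result we know is that of Lamkin and Tkocz [12], who proved log-convexity or log-concavity in $n$ for certain functions of a sample mean. None of these results controls the series beyond its first terms.

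This report treats independent Gaussian work values, and includes (i) an exact Stieltjes representation of the error, valid for every width and sample size; (ii) the resulting bounds, which extend $\Delta F<\Delta F_{n+1}<\Delta F_n$ to extrapolations of every order; (iii) a proof that the Padé bounds never close, with the size of the remaining gap; and (iv) the infinite-order approximants for wide distributions.

The representation requires new information about the lognormal Laplace transform. Thorin's theorem that the lognormal law is a generalized gamma convolution [13] controls this transform in the cut plane. We need to continue its *inverse*, and this involves infinitely many further sheets. We do so by following level curves with the help of a functional equation. The approach is similar in spirit to the proof by Belinschi, Bożejko, Lehner and Speicher that the normal law is freely infinitely divisible [14].

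Section II reduces the problem to a function of one variable, and Sec. III proves the representation. Section IV derives the bounds, while Sec. V treats the Padé approximants at infinite order. Section VI summarizes the results and their limitations.

## II. Gaussian Work and the Inverse Laplace Exponent

Let $w_i=W_i/k_BT$ be independent Gaussian variables with a common mean and standard deviation $s>0$. In units of $k_BT$, the free energy difference and its block average are

$$
f=-\log\langle e^{-w}\rangle,\qquad f_n=-\Big\langle\log\Big[\frac1n\sum_{i=1}^ne^{-w_i}\Big]\Big\rangle. \tag{2.1}
$$

Put $Z_i=e^{f-w_i}$ and $q=e^{s^2}$. Then $\log Z$ has mean $-s^2/2$, and $\langle Z^j\rangle=q^{j(j-1)/2}$. Writing $\bar Z_n$ for the sample mean, the finite-sampling error is

$$
B_n\equiv f_n-f=-\langle\log\bar Z_n\rangle. \tag{2.2}
$$

In particular $B_1=s^2/2$. The expansion of Ref. [5] reads

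$$
B_n\sim\frac{\varphi_1}{n}+\frac{\varphi_2}{n^2}+\cdots,\qquad \varphi_1=\frac{q-1}{2},\quad \varphi_2=-\frac{(q-1)^2(4q-1)}{12}. \tag{2.3}
$$

As in Derrida's treatment [7], we pass to the Laplace exponent $\psi(t)=-\log\langle e^{-tZ}\rangle$. It is a bijection of $[0,\infty)$, smooth up to the origin, with $\psi'>0$ and $\psi'(0)=1$. Hence

$$
h(u)=\log\big[\psi^{-1}(u)/u\big] \tag{2.4}
$$

is smooth on $[0,\infty)$, with $h(0)=0$.

Let $\xi$ be an exponential variable of mean one, independent of the data. Both $\xi/(n\bar Z_n)$ and $\psi^{-1}(\xi/n)$ exceed $t$ with probability $e^{-n\psi(t)}$. We therefore have the equality in distribution

$$
\xi/\bar Z_n\ \overset{d}{=}\ \xi\,e^{h(\xi/n)}. \tag{2.5}
$$

Taking logarithms and averaging gives

$$
B_n=\langle h(\xi/n)\rangle. \tag{2.6}
$$

## III. Exact Representation: The Error as a Stieltjes Transform

**Theorem 1.** *For Gaussian work of any width $s>0$, there is a positive measure $\theta$ on $(0,\infty)$ such that*

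$$
h(u)=\int\theta(\mathrm dr)\,\log(1+u/r),\qquad u\ge0. \tag{3.1}
$$

*The density $\rho(\lambda)=\int\theta(\mathrm dr)\,e^{-r\lambda}$ is strictly positive and completely monotone, and for every $n\ge1$*

$$
B_n=\int_0^\infty\mathrm d\lambda\,\frac{\rho(\lambda)}{n+\lambda}. \tag{3.2}
$$

*All moments $m_j=\int_0^\infty\mathrm d\lambda\,\lambda^j\rho(\lambda)$ are finite, and $\varphi_{j+1}=h^{(j+1)}(0)=(-1)^jm_j$.*

The proof occupies the rest of this section. We continue $\log\psi^{-1}$ to the upper half-plane and show that its derivative has negative imaginary part there.

### A. The Laplace transform in the logarithmic variable

The function

$$
G(x)=\langle\exp(-e^xZ)\rangle=\int_{-\infty}^\infty\frac{\mathrm dv}{\sqrt{2\pi}\,s}\exp\Big[-e^v-\frac{(v-x+s^2/2)^2}{2s^2}\Big] \tag{3.3}
$$

extends, through the integral, to an entire function of $x=a+ib$; compare [15]. Completing a square shows that $\langle Zg(Z)\rangle=\langle g(qZ)\rangle$ for bounded $g$. This gives the known functional equation [16]

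$$
G'(x)=-e^x\,G(x+s^2), \tag{3.4}
$$

which holds for all complex $x$ by analytic continuation. Define the meromorphic function $Y=-G'/G$. Logarithmic differentiation of (3.4) yields

$$
\frac{Y'(x)}{Y(x)}=1+Y(x)-Y(x+s^2). \tag{3.5}
$$

**Lemma 1.** *Fix $K>0$. The following hold uniformly for $|b|\le K$.*

*(a) As $a\to-\infty$, $G(a+ib)\to1$.*

*(b) As $a\to+\infty$, $G(a+ib)$ is eventually nonzero, $\operatorname{Re}Y(a+ib)\to+\infty$, and $Y'(a+ib)\to1/s^2$.*

*Proof.* With $\chi$ a standard Gaussian variable, (3.3) reads

$$
G(a+ib)=\big\langle\exp(-e^{a-s^2/2+s\chi})\;e^{ib\chi/s+b^2/2s^2}\big\rangle.
$$

The second factor is uniformly bounded and has mean one. The first tends boundedly to one as $a\to-\infty$. This proves (a).

For (b), let $v_a$ maximize the integrand of (3.3) at real $x=a$. Then $\Lambda=e^{v_a}$ satisfies $s^2\Lambda=a-v_a-s^2/2$ and tends to infinity with $a$. Substituting $v=v_a+\eta$ gives, for complex $\zeta$,

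$$
G(a+\zeta)/G(a)=e^{-\Lambda\zeta-\zeta^2/2s^2}\,\langle e^{\zeta\eta/s^2}\rangle_a,
$$

where $\eta$ has probability density proportional to $\exp[-\Lambda(e^\eta-1-\eta)-\eta^2/2s^2]$.

The normalizing integral of this weight is at least a constant times $\Lambda^{-1/2}$. For any $\delta>0$, the contribution of $|\eta|>\delta$ is exponentially small in $\Lambda$, even with an extra factor $e^{C|\eta|}$. Thus $\langle e^{\zeta\eta/s^2}\rangle_a\to1$ locally uniformly in $\zeta$. By Cauchy's estimates, $Y(a+\zeta)-\Lambda-\zeta/s^2$ and its $\zeta$-derivative tend to zero locally uniformly. ∎

For each $K$, choose $a_K$ so that $G\neq0$, $\operatorname{Re}Y>0$ and $\operatorname{Re}Y'>0$ on the half-strip $a\ge a_K$, $|b|\le K$. On these half-strips let $\Psi=-\log G$ be the branch that is real on the real axis, so that $\Psi'=Y$. Integrating upward from the real axis shows that, for $a\ge a_K$ and $0<b\le K$,

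$$
\operatorname{Im}Y>0,\qquad \operatorname{Im}\Psi>0,\qquad b^{-1}\operatorname{Im}\Psi\to\infty\ \text{ uniformly as }a\to\infty. \tag{3.6}
$$

We continue $\Psi$ leftward along horizontal lines for as long as $G\ne0$.

### B. Following a level curve

Fix $c\in(0,\pi)$. Call a height $b>0$ *regular* if there is a point $x_b=A(b)+ib$ such that

$$
G\ne0\ \text{ and }\ \operatorname{Im}Y>0\ \text{ on the ray }R_b=x_b+[0,\infty),\qquad \operatorname{Im}\Psi(x_b)=c. \tag{3.7}
$$

Since $\partial_a\operatorname{Im}\Psi=\operatorname{Im}Y$, such a point is unique.

**Lemma 2.** *Every $b>0$ is regular. The function $A$ is smooth, and $A(b)\to+\infty$ as $b\to0$.*

*Proof.* At any fixed $a\ge a_1$, $\operatorname{Im}\Psi(a+ib)\to0$ as $b\to0$. Together with (3.6), this shows that all small heights are regular and that $A(b)\to+\infty$.

The regular heights form an open set on which $A$ is smooth. Indeed, (3.6) covers the far part of a ray, compactness covers the rest, and the implicit function theorem moves the endpoint. Differentiating $\operatorname{Im}\Psi(x_b)=c$ gives $A'=-\operatorname{Re}Y/\operatorname{Im}Y$, and so

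$$
\frac{\mathrm d}{\mathrm db}\Psi(x_b)=-\frac{|Y(x_b)|^2}{\operatorname{Im}Y(x_b)}<0. \tag{3.8}
$$

It remains to show that a finite height $\beta>0$ is regular whenever all smaller heights are.

*Step 1: there is a limiting ray.* As $b\uparrow\beta$, $A(b)$ is bounded above by (3.6). It is bounded below by Lemma 1(a), because $G(x_b)$ has argument $-c$ and cannot approach one. Choose $b_j\uparrow\beta$ with $x_{b_j}\to x_*$, and put $R_*=x_*+[0,\infty)$.

*Step 2: $G$ and $Y$ do not vanish on $R_*$.* By (3.8), $|G(x_b)|$ increases with $b$, so $G(x_*)\neq0$. Suppose that $G$ had a zero of order $\ell$ at another point $x_0\in R_*$. For large $j$, the point $x_0-i(\beta-b_j)$ lies on $R_{b_j}$. At that point

$$
Y=-i\ell/(\beta-b_j)+O(1),
$$

which contradicts (3.7). Hence $G\neq0$ on $R_*$. Since $R_*+s^2\subset R_*$, equation (3.4) shows that $Y\ne0$ on $R_*$ as well. By continuity, $\operatorname{Im}Y\ge0$ on $R_*$ and $\operatorname{Im}\Psi(x_*)=c$.

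*Step 3: $\operatorname{Im}Y$ is strictly positive on $R_*$.* If not, then by (3.6) it has a rightmost zero $x_0$. There $Y(x_0)$ is real and nonzero, and (3.5) gives

$$
\operatorname{Im}\frac{Y'(x_0)}{Y(x_0)}=-\operatorname{Im}Y(x_0+s^2)<0. \tag{3.9}
$$

In particular $\operatorname{Im}Y'(x_0)\neq0$. If $x_0\ne x_*$, then $\operatorname{Im}Y$ changes sign along $R_*$, contrary to Step 2.

If $x_0=x_*$, we approach along the level curve instead. By (3.8), $\Psi(x_{b_j})=\Psi(x_*)+\epsilon_j$ with real $\epsilon_j\downarrow0$. Because $\Psi'(x_*)=Y(x_*)\ne0$,

$$
Y(x_{b_j})=Y(x_*)+\epsilon_j\,\frac{Y'(x_*)}{Y(x_*)}+o(\epsilon_j).
$$

By (3.9) the imaginary part is negative for large $j$, contrary to (3.7). Thus $\beta$ is regular. ∎

### C. The conformal map and proof of Theorem 1

Let $D_c=\{a+ib:\ b>0,\ a>A(b)\}$. By Lemma 2 its boundary is the simple curve $b\mapsto x_b$, which tends to infinity at both ends. So $D_c$ is a Jordan domain on the Riemann sphere. By Carathéodory's theorem, there is a conformal map $\omega$ from the upper half-plane onto $D_c$ that extends to a homeomorphism of the closures and fixes $\infty$.

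The harmonic function $\operatorname{Im}\Psi(\omega(\zeta))-c$ is positive in the half-plane and vanishes continuously on the real line. By the Herglotz representation, it is a positive multiple of $\operatorname{Im}\zeta$. Hence $\Psi\circ\omega$ is affine, and $\Psi$ maps $D_c$ conformally onto $\{\operatorname{Im}u>c\}$.

The domains $D_c$ increase as $c\downarrow0$. The inverse maps therefore combine into a single holomorphic function $X$ on the upper half-plane, with

$$
\operatorname{Im}X'(u)=\operatorname{Im}\frac1{Y(X(u))}<0. \tag{3.10}
$$

By (3.6), every point with $a>a_1$ and $0<b<1$ belongs to some $D_c$. So near large real $u$, $X$ agrees with the continuation of $\log\psi^{-1}(u)$. That function is real-analytic on $(0,\infty)$, and the identity theorem extends the agreement along the whole positive axis. By reflection, $X'$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. It is positive on $(0,\infty)$.

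A function that is holomorphic on this cut plane, nonnegative on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane is a Stieltjes function [17, Ch. 7]. That is,

$$
X'(u)=\alpha+\frac{\alpha_0}{u}+\int_{(0,\infty)}\frac{\theta(\mathrm dr)}{u+r}, \tag{3.11}
$$

with $\alpha,\alpha_0\ge0$ and $\theta$ a positive measure. Lemma 1(b) gives $\alpha=\lim_{u\to\infty}X'(u)=0$. Also $\alpha_0=\lim_{t\to0}\psi(t)/[t\psi'(t)]=1$. Since $h=X-\log u$ and $h(0)=0$, integration gives (3.1).

Now use the identities

$$
\log(1+u/r)=\int_0^\infty\frac{\mathrm d\lambda}{\lambda}\,e^{-r\lambda}(1-e^{-\lambda u}),\qquad \langle1-e^{-\lambda\xi/n}\rangle=\frac{\lambda}{n+\lambda}.
$$

All integrands are positive, so (2.6) and (3.1) give (3.2). The measure $\theta$ is nonzero because $B_1>0$, and hence $\rho>0$.

Finally, $h'(u)=\int\mathrm d\lambda\,e^{-\lambda u}\rho(\lambda)$ is smooth up to $u=0$. Monotone convergence gives $m_j=(-1)^jh^{(j+1)}(0)<\infty$. Expanding $1/(n+\lambda)$ in (3.2) yields

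$$
B_n-\sum_{j=0}^{M-1}\frac{(-1)^jm_j}{n^{j+1}}=\frac{(-1)^M}{n^M}\int_0^\infty\mathrm d\lambda\,\frac{\lambda^M\rho(\lambda)}{n+\lambda}. \tag{3.12}
$$

This identifies the coefficients $\varphi_{j+1}$ and completes the proof. ∎

## IV. Extrapolated Estimates as Rigorous Bounds

### A. Bounds for the free energy

For a nonempty set $S=\{n_1,\dots,n_M\}$ of distinct block sizes, fit a polynomial in $1/n$ of degree less than $M$ through the exact values $f_{n_i}$. Let $f_S$ be its value at $1/n=0$. For consecutive sizes, $f_S$ is the expected value of the jackknife estimator of order $M-1$, which is not a bound for general distributions [18].

Let $L_M(n)$ and $U_M(n)$ be the $[M/M]$ and $[M+1/M]$ Padé approximants of (2.3) in the variable $1/n$. They use $2M$ and $2M+1$ coefficients respectively. The lowest nonzero ones are

$$
U_0=\frac{\varphi_1}{n},\qquad L_1=\frac{\varphi_1}{n+n_*},\qquad n_*=\frac{m_1}{m_0}=\frac{(q-1)(4q-1)}6. \tag{4.1}
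$$

**Theorem 2.** *For Gaussian work of any width $s>0$, the following hold.*

*(a) If $S$ is a proper subset of a finite set $S'$ of block sizes, then*

$$
f<f_{S'}<f_S\le f_{n_1+\cdots+n_M}. \tag{4.2}
$$

*(b) For every $n\ge1$, truncating (2.3) after an odd number of terms overestimates $B_n$, and truncating after an even number underestimates it. Moreover,*

$$
L_M(n)\le L_{M+1}(n)<B_n<U_{M+1}(n)\le U_M(n). \tag{4.3}
$$

*(c) For every $n\ge1$, with $\gamma$ Euler's constant,*

$$
e^{-\gamma}h(1/n)\le h(e^{-\gamma}/n)\le B_n\le h(1/n). \tag{4.4}
$$

*Proof.* (a) With $z=1/n$, the kernel in (3.2) is $z/(1+\lambda z)$. Let $P$ be its interpolating polynomial at the points $1/n_i$. Then $(1+\lambda z)P(z)-z$ is a constant multiple of $\prod_i(z-1/n_i)$. Setting $z=-1/\lambda$ determines the constant, and setting $z=0$ then gives $P(0)$. The result is

$$
f_S-f=\int_0^\infty\frac{\mathrm d\lambda}{\lambda}\,\rho(\lambda)\prod_{i=1}^M\frac{\lambda}{\lambda+n_i}. \tag{4.5}
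$$

This is positive and strictly decreases when a block size is added. The last inequality in (4.2) follows from $\prod_i(\lambda+n_i)\ge\lambda^{M-1}(\lambda+\sum_in_i)$.

(b) The first assertion is (3.12). Given (3.2), the second is classical [19,20]. We recall the argument in a form needed below. For a real polynomial $P(\lambda)$ of degree less than $M$, set

$$
Q_P=2P-(n+\lambda)P^2=\frac{1-[1-(n+\lambda)P]^2}{n+\lambda}. \tag{4.6}
$$

The $M$-point Gauss rule for $\rho$ has positive nodes $\lambda_i$ and weights $\mu_i$, and is exact through degree $2M-1$. The rational function $\sum_i\mu_i/(n+\lambda_i)$ therefore reproduces $2M$ terms of the series, so it equals $L_M$. The rule also integrates $Q_P$ exactly, and the result is largest when $P(\lambda_i)=1/(n+\lambda_i)$.

The same argument applies to the weight $\lambda\rho$, since $nB_n=m_0-\int\mathrm d\lambda\,\lambda\rho/(n+\lambda)$. Thus

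$$
L_M=\max_{\deg P<M}\int\mathrm d\lambda\,\rho\,Q_P,\qquad nU_M=m_0-\max_{\deg P<M}\int\mathrm d\lambda\,\lambda\rho\,Q_P. \tag{4.7}
$$

Now (4.3) follows from (4.6) and (4.7).

(c) The function $\log(1+\xi/nr)$ is concave in $\xi$ and convex in $\log\xi$. Apply Jensen's inequality in each variable to (2.6) and (3.1), using $\langle\xi\rangle=1$ and $\langle\log\xi\rangle=-\gamma$. The leftmost inequality holds because $h$ is concave and $h(0)=0$. ∎

To evaluate (4.4), one solves $\langle e^{-tZ}\rangle=e^{-1/n}$ for $t$, and then $h(1/n)=\log(nt)$. A one-dimensional integral thus determines the error within a factor $e^\gamma<1.79$, for all widths and sample sizes.

### B. The root-mean-square and other power means

For lognormal data, the expected sample power mean of order $1/p>1$, divided by its true value, is $\langle\bar Z_n^{\,p}\rangle$ for a suitable $s$. The root-mean-square is the case $p=1/2$.

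By (3.1), $h$ is a Bernstein function with $h(0)=0$. Hence $e^{-ph(u)}=\langle e^{-uT}\rangle$ for some random variable $T\ge0$ [17]. Raising (2.5) to the power $-p$ and averaging gives $\langle\bar Z_n^{\,p}\rangle=\langle(1+T/n)^{p-1}\rangle$.

Take an independent variable $V$ with the beta distribution of parameters $(1-p,p)$. It satisfies $\langle(1+yV)^{-1}\rangle=(1+y)^{p-1}$ for $y\ge0$, and so

$$
1-\langle\bar Z_n^{\,p}\rangle=\Big\langle\frac{TV}{n+TV}\Big\rangle. \tag{4.8}
$$

This is again a Stieltjes transform. By the proof of Theorem 2(a), the polynomial extrapolations are lower bounds on the true power mean, and they improve as block sizes are added.

## V. Padé Approximants: The Infinite-Order Limit

By (4.3), the approximants have limits $L_\infty(n)$ and $U_\infty(n)$ as $M\to\infty$.

**Theorem 3.** *For Gaussian work, the following hold.*

*(a) Fix $s>0$. Then $L_\infty(n)<B_n<U_\infty(n)$ for every $n\ge1$. As $n\to\infty$, each of the gaps $B_n-L_\infty(n)$ and $U_\infty(n)-B_n$ has the form*

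$$
\exp\Big[-\frac{(\log n)^2}{2s^2}+O(\log n)\Big]. \tag{5.1}
$$

*(b) As $s\to\infty$, uniformly in $n\ge1$,*

$$
U_\infty(n)=\frac{\varphi_1}{n}\big[1+O(e^{-s^2})\big],\qquad L_\infty(n)=\frac{\varphi_1}{n+n_*}\big[1+O(e^{-s^2/2})\big]. \tag{5.2}
$$

Both parts rest on an estimate of the coefficients at all orders.

### A. Coefficients of all orders

**Lemma 3.** *Write*

$$
m_{k-1}=|\varphi_k|=\frac{q^{k(k+1)/2}}{k+1}\,(1+\delta_k),\qquad k\ge1. \tag{5.3}
$$

*Then $\delta_k\to0$ as $k\to\infty$ for each fixed $q>1$, and $\sup_k|\delta_k|=O(1/q)$ as $q\to\infty$.*

*Proof.* Let $\kappa_j$ be the cumulants of $Z$. As a formal series,

$$
\psi(t)/t=1+\sum_{j\ge1}\frac{\kappa_{j+1}}{(j+1)!}(-t)^j.
$$

By Lagrange inversion, $h^{(k)}(0)$ is $(k-1)!$ times the coefficient of $t^k$ in $[t/\psi(t)]^k$. Hence

$$
m_{k-1}=\sum_{p=1}^k(-1)^{p-1}\frac{(k+p-1)!}{p!}\sum_{\substack{j_1+\cdots+j_p=k\\ j_i\ge1}}\ \prod_{i=1}^p\frac{\kappa_{j_i+1}}{(j_i+1)!}. \tag{5.4}
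$$

The moment $q^{j(j-1)/2}$ is the sum of $(q-1)^{\#\text{edges}}$ over all graphs on $j$ labelled vertices. The cumulant is therefore the same sum over connected graphs, a classical observation [21]. Equivalently, $\kappa_j=q^{j(j-1)/2}\pi_j$, where $\pi_j$ is the probability that a random graph with edge probability $1-1/q$ is connected. A union bound over vertex sets with no outgoing edge gives, for $j\ge2$,

$$
0\le1-\pi_j\le\sum_{1\le i\le j/2}\binom ji q^{-i(j-i)}\le\sum_{i\ge1}(jq^{-j/2})^i. \tag{5.5}
$$

Divide (5.4) by $q^{k(k+1)/2}/(k+1)$. The term $p=1$ becomes $\pi_{k+1}$. For a term with $p\ge2$, put $d=k-\max_ij_i$. Then $1\le p-1\le d$, and

$$
\sum_{i<l}j_ij_l=\tfrac12\Big(k^2-\sum_ij_i^2\Big)\ge kd/2.
$$

The modulus of the divided term is thus at most

$$
\frac{(k+p)!}{(k-d+1)!}\,q^{-kd/2}\le(2k)^{2d}q^{-kd/2}.
$$

At most $(d+1)2^{d-1}\le4^d$ compositions of $k$ have a given $d$. The terms with $p\ge2$, which occur only for $k\geq2$, therefore total at most $\sum_{d\ge1}(16k^2q^{-k/2})^d$. This bound and (5.5) prove both assertions. ∎

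### B. The gap at fixed width

*Proof of Theorem 3(a).* Constants here may depend on $s$. We first bound $\rho$ from below, and then perturb it without changing its moments.

Under the probability density $\lambda^j\rho/m_j$ with $j\geq1$, Lemma 3 shows that $\lambda$ has mean at most $Cq^j$ and $1/\lambda$ has mean at most $Cq^{-j}$. By Markov's inequality, at least half the mass lies in $[q^j/(4C),\,4Cq^j]$. Theorem 1 shows that $\rho$ is decreasing, so

$$
m_j/2\le\rho\big(q^j/(4C)\big)\,(4Cq^j)^{j+1}.
$$

Given $\lambda\ge e$, take the least $j\geq1$ with $q^j/(4C)\ge\lambda$ and use (5.3). This gives

$$
\log\rho(\lambda)\ge-\frac{(\log\lambda)^2}{2s^2}-C'\log\lambda,\qquad\lambda\ge e. \tag{5.6}
$$

The perturbation is of the kind introduced by Stieltjes [19]. On the cut plane, let

$$
E(z)=\exp\big[-(\log z+\tau)^2/2s^2\big],\qquad \nu(\lambda)=-\pi^{-1}\operatorname{Im}E(-\lambda+i0),
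$$

with $\tau$ real. We have $|E(z)|\le e^{\pi^2/2s^2}E(|z|)$, so $E$ vanishes faster than any power at zero and at infinity. Cauchy's formula for $E$ and Cauchy's theorem for $z^jE$, on a keyhole contour, give

$$
\int_0^\infty\mathrm d\lambda\,\frac{\nu(\lambda)}{n+\lambda}=E(n),\qquad\int_0^\infty\mathrm d\lambda\,\lambda^j\nu(\lambda)=0\quad(j\ge0). \tag{5.7}
$$

Choose $\tau\ge C's^2$. By (5.6), and because $\rho\ge\rho(e)>0$ on $(0,e]$, there is an $\epsilon>0$ with $\epsilon|\nu|\le\rho$ everywhere. The densities $\rho\pm\epsilon\nu$ are nonnegative and have the same moments as $\rho$. They therefore give the same values in (4.7). Applying (4.6) to them and letting $M\to\infty$, we obtain

$$
L_\infty(n)\le B_n-\epsilon E(n),\qquad U_\infty(n)\ge B_n+\epsilon E(n). \tag{5.8}
$$

This proves strictness and the lower bound in (5.1).

For the upper bound, choose $P$ in (4.7) so that $1-(n+\lambda)P=(-\lambda/n)^M$. Then both $B_n-L_M$ and $U_M-B_n$ are at most $m_{2M}/n^{2M+1}$. Taking $2M=(\log n)/s^2+O(1)$ and using (5.3) completes the proof. ∎

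Reference [5] also proposed building small-$n$ information into the approximants. The argument above applies with $E(z)\prod_i(z-n_i)$ in place of $E(z)$, after increasing $\tau$. The two perturbed Stieltjes transforms then share the whole series *and* any prescribed finite list of exact values $B_{n_i}$. They still differ at every other $n$.

### C. Wide distributions

*Proof of Theorem 3(b).* By Lemma 3, for all sufficiently large $q$ and all integers $i,j,r\ge0$,

$$
m_{i+j+r}\le2\,q^{-(i-j)^2/2}\sqrt{m_{2i+r}\,m_{2j+r}}. \tag{5.9}
$$

The normalized moment matrices are thus diagonally dominant at every size. With $\delta=4\sum_{d\ge1}q^{-d^2/2}=O(q^{-1/2})$, and for any finite real sequence $c_i$,

$$
\sum_{i,j}c_ic_j\,m_{i+j+r}\ge(1-\delta)\sum_ic_i^2\,m_{2i+r}.
$$

Insert $P=\sum_ic_i\lambda^i$ in (4.6), apply this inequality, and maximize over each $c_i$ separately. For $r=0,1$ and $P$ of any degree, this gives

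$$
\int\mathrm d\lambda\,\lambda^r\rho\,Q_P\le\frac1{1-\delta}\sum_{i\ge0}\frac{m_{i+r}^2}{n\,m_{2i+r}+m_{2i+r+1}}. \tag{5.10}
$$

A special case of (5.9) is $m_i^2\le4q^{-i^2}m_0m_{2i}$.

For $r=0$, the term $i=0$ in (5.10) is $L_1$. Moments are log-convex, so $m_{2i+1}/m_{2i}\ge m_1/m_0$. The $i$th term is therefore at most $4q^{-i^2}L_1$, and

$$
L_1\le L_\infty\le[1+O(q^{-1/2})]\,L_1.
$$

For $r=1$, the sum in (5.10) is at most $\sum_{i\ge0}m_{i+1}^2/m_{2i+2}=O(m_0/q)$. By (4.7), $0\le m_0-nU_\infty=O(m_0/q)$. None of the constants depends on $n$, which proves (5.2). ∎

## VI. Summary and Discussion

For independent Gaussian work values, the finite-sampling error is the Stieltjes transform of a completely monotone density. Its truncated series, its two main Padé sequences and its polynomial extrapolations therefore all err in a known direction. In particular, $B_n$ lies on a concave curve in $1/n$, below the asymptotic line $\varphi_1/n$, and a jackknife of any order never overcorrects on average.

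The Padé approximants supply rigorous bounds but do not recover the error. It is known that other distributions share the lognormal moments [22], but that fact alone does not say which function the approximants select. Theorem 3 shows that neither of their limits is the Gaussian error curve.

For wide distributions the shortfall is large. By (5.2),

$$
\frac{U_\infty(n)}{L_\infty(n)}=\Big(1+\frac{n_*}{n}\Big)\big[1+O(e^{-s^2/2})\big],\qquad n_*\sim\tfrac23\,e^{2s^2}. \tag{6.1}
$$

At $n=1$ the two limits are asymptotically $\frac34e^{-s^2}$ and $\frac12e^{s^2}$, while the true error is $s^2/2$. On a logarithmic scale, $n_*$ is the sample size at which the fluctuations of the random energy model become Gaussian [8]. It is roughly the fourth power of the size $e^{s^2/2}$ at which the estimator begins to be accurate [7,11]. For the example $s=4$ of Ref. [5], these two sizes are about $5\times10^{13}$ and $3\times10^3$. The bound (4.4), which does not use the series, covers the range between them.

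Two limitations should be noted. First, the results concern expected values. Block averages computed from data carry statistical noise, which high-order extrapolation amplifies. Second, the Gaussian assumption, which enters through (3.4) and Lemma 1, cannot simply be dropped. For exponentially distributed Boltzmann factors, the exact solution of Ref. [4] gives $2B_2-B_1=2\log2+\gamma-2<0$, so even linear extrapolation overshoots. We leave open which other work distributions admit a representation of the form (3.2).
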